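# A short proof of strong convergence for discretised bridge proposals with Lipschitz diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Delyon–Hu proposal for a diffusion bridge has a drift that is singular at the terminal time. Papaspiliopoulos, Roberts and Stramer showed that its Euler–Maruyama and local linearisation approximations nevertheless have mean square error $O(\delta)$ in the step size $\delta$, uniformly in time. We prove both bounds by one short argument, based on an algebraic identity, the Itô isometry and Gronwall's lemma. We assume the standard conditions that the diffusion coefficient has linear growth and is Lipschitz in space and $1/2$-Hölder in time. These are our reading of the original hypotheses, which are listed in a supplement that we could not consult. The original theorem is scalar. Our proof applies unchanged in any dimension and on any grid, gives an explicit constant, and also covers the Durham–Gallant recursion.

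## 1 Overview of the discretisation of bridge proposals

Monte Carlo inference for a discretely observed diffusion requires paths that join an observation $u$ at time $0$ to an observation $v$ at time $T$. Delyon and Hu [2] generate candidate paths from the stochastic differential equation (SDE)

$$
\mathrm dV_s=\frac{v-V_s}{T-s}\,\mathrm ds+\sigma(s,V_s)\,\mathrm dB_s,\qquad V_0=u,\quad 0\le s<T, \tag{1}
$$

and Durham and Gallant [3] use a discrete-time counterpart. The drift of (1) has Lipschitz constant $1/(T-s)$, which is not integrable. Classical error bounds, such as Theorem 10.2.2 of [6], therefore apply only away from $T$.

Theorem 1 of Papaspiliopoulos, Roberts and Stramer [7] closes this gap in dimension one. It states that the Euler–Maruyama scheme and the local linearisation of (1) both have strong order $1/2$, uniformly over $0<t<T$. A different response to the singularity is found in [9], where the proposal is time-changed and rescaled before it is discretised.

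Two existing ideas enter our proof. The first is the integrating factor $1/(T-s)$. It is classical for the Brownian bridge, see Section 5.6.B of [5], and is applied to (1) in [2]. It turns (1) into a stochastic Volterra equation. The second is to compare Volterra equations through the $L^2$ distance between their kernels, as in [1]. Euler schemes for general Volterra equations are analysed in [4, 8, 10]. In Volterra form, the local linearisation is the kernel-integrated scheme of [4].

### Aims of this paper

Our aim is a proof of Theorem 1 of [7] that needs no general Volterra theory and no separate treatment of the two schemes or of times near $T$. It rests on two observations.

First, the integrating factor of the SDE also removes the *discretised* drift of the Euler scheme exactly. The solution and both schemes are then the same straight line plus a stochastic integral with deterministic weights in $[0,1]$. No drift error remains to be estimated.

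Second, we compare the solution at time $t$ with the scheme at an arbitrary time $r\in[t-\delta,t]$. One identity for the weights controls both the change of scheme and the change of time. This removes the usual preliminary estimate of the increments of the process, where the singular drift would otherwise enter again.

The proof in [7] and its exact hypotheses are in a supplementary Appendix B that was not available to us. The main text calls them the usual assumptions on $\sigma$, and cites Theorem 10.2.2 of [6] for standard conditions. We adopt the conditions of that theorem. We cannot offer a line-by-line comparison with the supplement, and we use no result from [7].

Section 2 defines the schemes and states the results, and Section 3 is a discussion. Appendix A contains the whole proof of the theorem. Appendix B treats the Durham–Gallant recursion.

## 2 Strong approximation of the proposal

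### 2.1 Preliminaries

Let $B$ be an $m$-dimensional Brownian motion, $u,v\in\mathbb R^d$ and $\sigma:[0,T]\times\mathbb R^d\to\mathbb R^{d\times m}$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We assume that, for some $K>0$ and all $s,t,x,y$,

$$
|\sigma(t,x)|^2\le K(1+|x|^2),\qquad
|\sigma(s,x)-\sigma(t,y)|^2\le K\big\{|x-y|^2+(1+|y|^2)|t-s|\big\}. \tag{2}
$$

Up to the value of $K$, these are the conditions on the diffusion coefficient in Theorem 10.2.2 of [6]. They hold for every time-homogeneous Lipschitz $\sigma$, and for every $\sigma$ with bounded first derivatives in $(t,x)$. Neither boundedness nor ellipticity is required.

Besides the product rule and the Itô isometry, we use two textbook facts.

* **Itô's existence theorem** (Section 5.2 of [5]). Suppose the coefficients of an SDE are continuous, and are Lipschitz and of linear growth in space uniformly on $[0,T']$. Then from any deterministic initial value it has a unique strong solution, whose second moment is bounded on $[0,T']$. This applies to (1) for every $T'<T$.
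* **Gronwall's lemma.** If $f\ge0$ is measurable and locally bounded on $[0,T)$, and $f(t)\le a+b\int_0^tf(s)\,\mathrm ds$ there with $a,b\ge0$, then $f(t)\le ae^{bt}$.

### 2.2 Local linearisation and the Euler–Maruyama scheme

Fix a grid $0=\tau_0<\dots<\tau_M=T$ whose steps are at most $\delta$. For $\tau_k\le s<\tau_{k+1}$ put $\underline s=\tau_k$ and $\overline s=\tau_{k+1}$. The local linearisation $Y$ and the Euler–Maruyama scheme $U$ start at $u$ and are defined on $[0,T)$, one step at a time, by

$$
\mathrm dY_s=\frac{v-Y_s}{T-s}\,\mathrm ds+\sigma(\underline s,Y_{\underline s})\,\mathrm dB_s,
\qquad
\mathrm dU_s=\frac{v-U_{\underline s}}{T-\underline s}\,\mathrm ds+\sigma(\underline s,U_{\underline s})\,\mathrm dB_s. \tag{3}
$$

The Brownian motion is the one in (1), and we suppress the dependence on the grid.

**Theorem 1.** *Assume (2), and set*

$$
\mu=\big(1+\max\{|u|^2,|v|^2\}\big)e^{KT},\qquad c=\frac{|v-u|^2}{T}+2K\mu(T+5).
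$$

*For every $\delta>0$, every grid with steps at most $\delta$ and every $0\le t<T$,*

$$
\mathbb E|Y_t-V_t|^2\le c\,e^{2KT}\delta,\qquad \mathbb E|U_t-V_t|^2\le c\,e^{2KT}\delta .
$$

The proof is in Appendix A. Taking $d=1$ and $\tau_k=\min\{k\delta,T\}$ gives the two bounds of Theorem 1 of [7], with $L=E=ce^{2KT}$ in the notation used there.

### 2.3 The modified bridge

The recursion of [3] starts at $Z_0=u$ and is the case $r=\tau_{k+1}$ of

$$
Z_r=Z_{\tau_k}+(r-\tau_k)\frac{v-Z_{\tau_k}}{T-\tau_k}
+\sqrt{\frac{T-r}{T-\tau_k}}\;\sigma(\tau_k,Z_{\tau_k})(B_r-B_{\tau_k}),\qquad \tau_k\le r\le\tau_{k+1}. \tag{4}
$$

As observed in [7], $Z$ and $Y$ have the same law on the grid. They are different functions of $B$, however, because $Z$ uses only the Brownian increments over the steps. A strong error bound for $Z$ is thus a separate statement, and Appendix B obtains it from the same proof.

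**Proposition 1.** *Under the assumptions of Theorem 1, $\mathbb E|Z_t-V_t|^2\le c\,e^{2KT}\delta$ for all $0\le t<T$.*

## 3 Discussion

In the proof, the entire cost of the singularity is the integral

$$
\int_0^\infty\min\{1,2\delta/x\}^2\,\mathrm dx=4\delta,
$$

where $x$ is the time remaining until $T$. A cost of this order cannot be avoided for the Euler scheme. Proposition 1 of [7] shows that, for the standard Brownian bridge, its mean square error one step before the endpoint is of exact order $\delta$.

The three schemes differ only in the point of each step at which the integrating factor is evaluated. The local linearisation uses the current time, the Euler scheme uses the right endpoint, and the modified bridge uses a point in between the endpoints. The proof is indifferent to this choice. It does rely on the global Lipschitz condition in (2), so it does not cover square-root diffusion coefficients.

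## Appendix A: Proof of Theorem 1

Let $X$ be either $Y$ or $U$, and let $\ell(t)=u+(v-u)t/T$.

**Step 1: removing the drift.** By the product rule,

$$
\mathrm d\Big(\frac{V_s-v}{T-s}\Big)=\frac{\sigma(s,V_s)}{T-s}\,\mathrm dB_s ,
$$

and the same holds for $Y$ with coefficient $\sigma(\underline s,Y_{\underline s})$. For $\tau_k\le r\le\tau_{k+1}$ with $r<T$, the definition of $U$ rearranges to

$$
\frac{U_r-v}{T-r}-\frac{U_{\tau_k}-v}{T-\tau_k}=\frac{\sigma(\tau_k,U_{\tau_k})(B_r-B_{\tau_k})}{T-r}.
$$

Integrating the first relation and summing the second over the steps, we obtain for $r,t<T$

$$
V_t=\ell(t)+\int_0^t\frac{T-t}{T-s}\,\sigma(s,V_s)\,\mathrm dB_s,
\qquad
X_r=\ell(r)+\int_0^r\frac{T-r}{T-s'}\,\sigma(\underline s,X_{\underline s})\,\mathrm dB_s. \tag{5}
$$

Here $s'=s$ for $Y$, and $s'=\min\{\overline s,r\}$ for $U$. From now on we use only that $s'$ is deterministic and that

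$$
s'\le r,\qquad |s'-s|\le\delta\qquad(0\le s<r). \tag{6}
$$

By (5), the isometry and (2),

$$
1+\mathbb E|V_t|^2\le1+\max\{|u|^2,|v|^2\}+K\int_0^t(1+\mathbb E|V_s|^2)\,\mathrm ds .
$$

Gronwall's lemma gives $1+\mathbb E|V_t|^2\le\mu$ for all $t<T$. Also, each $X_{\tau_k}$ with $k<M$ is square integrable, by (5), (2) and induction on $k$. Hence $f(s):=\mathbb E|X_{\underline s}-V_s|^2$ is bounded on $[0,T)$.

**Step 2: comparing the weights.** Fix $0\le r\le t<T$ with $t-r\le\delta$. For $0\le s\le t$, the weights in (5) are

$$
w(s)=\frac{T-t}{T-s},\qquad
\tilde w(s)=\begin{cases}\dfrac{T-r}{T-s'},&s<r,\\[4pt] 0,&s\ge r.\end{cases}
$$

Both lie in $[0,1]$, so they differ by at most $1$. For $s<r$ we have $\tilde w(s)(T-s')=T-r$, and therefore

$$
(T-s)\big(\tilde w(s)-w(s)\big)=(t-r)+\tilde w(s)\,(s'-s).
$$

By (6), the right side is at most $2\delta$ in absolute value. Substituting $x=T-s$ gives

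$$
\int_0^t(\tilde w-w)^2\,\mathrm ds\le(t-r)+\int_0^\infty\min\{1,2\delta/x\}^2\,\mathrm dx\le5\delta. \tag{7}
$$

**Step 3: the error.** Subtracting the two formulae in (5),

$$
X_r-V_t=\ell(r)-\ell(t)+\int_0^t\Big\{\tilde w\,\big[\sigma(\underline s,X_{\underline s})-\sigma(s,V_s)\big]+(\tilde w-w)\,\sigma(s,V_s)\Big\}\,\mathrm dB_s .
$$

The stochastic integral has mean zero, and $(t-r)^2\le T\delta$. We apply the isometry and $|a+b|^2\le2|a|^2+2|b|^2$, followed by (2), the moment bound and (7):

$$
\begin{aligned}
\mathbb E|X_r-V_t|^2
&\le\frac{|v-u|^2}{T}\,\delta+2K\int_0^t\big(f(s)+\mu\delta\big)\,\mathrm ds+2K\mu\cdot5\delta\\
&\le c\,\delta+2K\int_0^tf(s)\,\mathrm ds .
\end{aligned} \tag{8}
$$

For $r=\underline t$ the left side is $f(t)$, so $f(t)\le c\delta e^{2Kt}$ by Gronwall's lemma. Inserting this bound in (8) with $r=t$ gives $\mathbb E|X_t-V_t|^2\le c\delta e^{2Kt}$. $\qquad\blacksquare$

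*Remark.* In the February 2013 version of [7], the display defining $U$ has $Y$ inside $\sigma$, which we take to be a misprint. The theorem also holds under that literal reading. Formula (5) for $U$ then has $Y$ inside $\sigma$, so (8) holds for $X=U$ with the function $f$ belonging to $Y$, which we have already bounded.

## Appendix B: Proof of Proposition 1

For $r<T$, equation (4) rearranges to

$$
\frac{Z_r-v}{T-r}-\frac{Z_{\tau_k}-v}{T-\tau_k}=\frac{\sigma(\tau_k,Z_{\tau_k})(B_r-B_{\tau_k})}{\sqrt{(T-\tau_k)(T-r)}} .
$$

Summing over the steps gives (5) for $X=Z$, with $s'$ defined by

$$
T-s'=\sqrt{(T-\underline s)\,(T-\min\{\overline s,r\})}.
$$

A geometric mean lies between its two arguments, so $\underline s\le s'\le\min\{\overline s,r\}$ and (6) holds. The rest of Appendix A uses no property of the scheme other than (5) and (6). $\qquad\blacksquare$
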